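# Learning Assortments under the Multinomial Logit Model with a Known Synergy Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer knows which pairs of products can create synergy, but must learn all preference weights from the purchases of $T$ customers. Profits are known and bounded. Let $Z$ be the sum of the squared degrees of the synergy graph, which has no isolated vertices. If no product is more attractive than the no-purchase option, we show that the minimax regret is $\min\{T,\sqrt{ZT}\}$ up to logarithmic factors, for every such graph and every $T$. For arbitrary weights, a second policy has regret at most $\sqrt{ZT}$ up to logarithmic factors, once $T$ exceeds a polynomial in the number of products and the largest weight. This policy runs in polynomial time when the treewidth is bounded.

*Keywords:* Assortment optimization, synergy, multinomial logit bandit, minimax regret

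## 1. Introduction

Offering one product can make another more attractive. Lo and Topaloglu [15] captured this effect with a synergistic version of the multinomial logit model (MNL), in which a graph records the pairs of products that can raise each other's preference weights. When the weights are known, they showed that an optimal assortment is NP-hard to find in general, but easy to find on graphs of bounded treewidth. They left estimation, and the quality of assortments computed from data, for future work.

We ask how much profit a retailer must give up to learn a good assortment. Without synergy and without a capacity constraint, he loses about $\sqrt T$ over $T$ customers, however many products he carries [6]. With synergy, he may need to offer unprofitable products for their effect on others. He also never sees which product prompted a purchase.

**Our Contributions:** Suppose the synergy graph is known and has $n$ vertices, none isolated, with degrees $d_1,\dots,d_n$. Let
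$$Z=\sum_{i=1}^n d_i^2 .$$
Assume that profits lie in $[-1,1]$ and that no product's weight exceeds the no-purchase weight. We show that the minimax regret is $\min\{T,\sqrt{ZT}\}$ up to logarithmic factors. Up to logarithmic factors again, $Z/\epsilon^2$ customers are necessary and sufficient to find an assortment with small expected loss $\epsilon$. Both bounds hold on each individual graph.

| Synergy graph | Minimax regret for $T\ge Z$, up to logarithmic factors |
|---|---|
| Path, or any graph of bounded degree | $\sqrt{nT}$ |
| Star | $n\sqrt T$ |
| $d$-regular graph | $d\sqrt{nT}$ |
| Complete graph (any pair may create synergy) | $n^{3/2}\sqrt T$ |

The path and the star have the same treewidth and the same number of parameters, so neither quantity determines the cost of learning.

We also give a policy that needs no bound on the weights. Its regret is $O(\sqrt{ZT}\log^{5/2}(nT))$ once $T$ exceeds a polynomial in $n$ and the largest weight. It chooses its experiments by solving randomly perturbed assortment problems, so it runs in polynomial time on the graphs of bounded treewidth treated in [15].

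**Literature Review:** We are not aware of earlier regret bounds for synergistic MNL. For known weights, [11] extended the linear program of [15] to related logit models on series-parallel graphs.

Learning under MNL with a capacity constraint was studied in [17]. Its minimax regret is $\sqrt{nT}$ up to logarithmic factors when the capacity is at most $n/4$ [2, 5]. We take from [2] the normalization of the weights and the idea of repeating an assortment until a customer leaves without buying. Later work treats utilities that are linear in features [13], diversity effects [3], and position effects [7]. These results do not give bounds in terms of a synergy graph.

The rate for the star resembles the rate for linear bandits [8]. For general graphs, our lower bound uses priors with matching moments, a tool from nonparametric statistics [4, 10, 14, 19]. Our retailer chooses his observations adaptively, and each observation mixes many parameters. We handle this by changing the prior of one parameter at a time.

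Our first policy combines known tools: confidence sets built from online predictions [1], and an analysis that weights observations by variance and uncertainty [20]. Our second policy reduces a Gaussian width, as in [18]. The additional steps are a design rule that needs only the parametric problem of [15], and an analysis that separates products of different degrees although they share a denominator. Removing the size of the weights from the leading term is in the spirit of [9].

**Organization:** Section 2 gives the model and the main theorem. Section 3 presents the lower bound, and Section 4 the two policies. Section 5 considers negative and multiplicative synergy. We conclude in Section 6. Proofs are in the appendices.

## 2. The Model and Its Minimax Regret

### 2.1. The Model

Let $G=(V,E)$ be a graph on the products $V=\{1,\dots,n\}$, with $m$ edges, no isolated vertices, and maximum degree $\Delta$. An assortment is a vector $x\in\{0,1\}^n$. Product $i$ has profit $r_i\in[-1,1]$, base weight $u_i\ge0$, and a synergy weight $v_i^j\ge0$ for each neighbour $j$. Its preference weight is
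$$w_i(x)=x_i\Big(u_i+\sum_{j:\,ij\in E}v_i^jx_j\Big).$$
The no-purchase option has index $0$, with $w_0(x)=1$ and $r_0=0$. Let $D(x)=\sum_{i=0}^nw_i(x)$. A customer chooses option $i$ with probability $P_i(x)=w_i(x)/D(x)$, and the expected profit is $\Pi(x)=\sum_ir_iP_i(x)$. We write
$$\delta^*=\max_x\Pi(x)\in[0,1],\qquad \gamma(x)=\delta^*-\Pi(x)\in[0,2].$$

Collect the weights in a vector $\theta=(\theta_0,\theta_1,\dots,\theta_n)\in\mathbb R^p$, where $p=1+n+2m$. Here $\theta_0=1$, and block $\theta_i$ lists $u_i$ and the $v_i^j$. Then $w_i(x)=\langle\theta,\phi_i(x)\rangle$ for a binary vector $\phi_i(x)$ supported on block $i$. With $\Phi(x)=\sum_{i=0}^n\phi_i(x)$, we have $D(x)=\langle\theta,\Phi(x)\rangle$.

For $B\ge1$, let $\Theta_B$ be the set of parameters with $w_i(x)\le B$ for all $i$ and $x$. Under $\Theta_1$, no product is chosen more often than the no-purchase option, although the no-purchase probability can be as small as $1/(n+1)$.

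### 2.2. The Learning Problem

The retailer knows $G$, the profits, and $T$, but not $\theta$. In period $t$ he offers an assortment $x^t$, which may depend on the past and on his own randomization, and observes one customer's choice. His *regret* is $\mathbb E\sum_{t=1}^T\gamma(x^t)$. If he instead experiments freely for $T$ periods and then recommends an assortment $\hat x$, his *loss* is $\mathbb E\,\gamma(\hat x)$.

Let $\mathrm{Reg}(G,T)$ and $\mathrm{Loss}(G,T)$ be the smallest regret and loss that he can guarantee over $\theta\in\Theta_1$, for the worst profits. Recommending a uniformly random past assortment shows that $T\cdot\mathrm{Loss}(G,T)\le\mathrm{Reg}(G,T)$.

Throughout, $\log$ has base 2 and $L=\log(nT)$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Theorem 1.** *For every graph $G$ without isolated vertices and every $T\ge1$, the minimax loss and regret over $\Theta_1$ satisfy*
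$$\frac{\min\{T,\sqrt{ZT}\}}{C\log^{5/2}(2\Delta)}\;\le\;T\cdot\mathrm{Loss}(G,T)\;\le\;\mathrm{Reg}(G,T)\;\le\;CL\min\{T,\sqrt{ZT}\}.$$

Theorem 1 follows from Theorems 5 and 6 and the fact that regret never exceeds $2T$.

## 3. A Lower Bound for Every Synergy Graph

We select $K$ products, called *hubs*, each with $d$ unknown synergy weights. Only one hub is worth offering. We show that recognizing this hub is almost as hard as learning the weights of every hub. Proofs for this section are in Appendix A.

### 3.1. The Instances

**Lemma 2.** *There are an integer $1\le d\le\Delta$ and a set $A$ of $K\ge1$ hubs with $Kd^2\ge Z/(C\log(2\Delta))$ and the following property. Among the vertices outside $A$ of degree at most $128d$, each hub has at least $2d$ neighbours if $d\ge2$, and at least one if $d=1$.*

Fix a product $o\notin A$. For each hub $i$, choose two sets $S_i$ and $N_i$, each containing $d$ of these neighbours. If $d=1$, take $S_i=N_i$. If $d\ge2$, take them disjoint with $o\notin N_i$.

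Hubs have profit $0$, and all other products have profit $1$. Let $\beta=1/256$ and $b=\beta/d$. Set $u_o=1/2$, and for each hub $i$ set
$$u_i=\beta,\qquad v_i^j=b-\eta_{ij}\quad(j\in N_i),\qquad v_j^i=\frac b2\big(\mathbb 1[j\in S_i]+\mathbb 1[j\in N_i]\big).$$
All other weights are zero. The unknowns are the numbers $\eta_{ij}\in[-b,b]$. A hub has weight at most $3\beta$, and any other product has weight at most $1/2+128db=1$, so $\theta\in\Theta_1$. Substitution gives
$$3D(x)\Big(\Pi(x)-\frac13\Big)=x_o-1+\sum_{i\in A}x_i\Big(\sum_{j\in N_i}\eta_{ij}x_j-b\sum_{j\in S_i}(1-x_j)\Big).\tag{1}$$
The retailer can therefore earn more than $1/3$ only by using an edge with $\eta_{ij}>0$.

### 3.2. Hiding the Profitable Hub

We use two distributions for $\eta_{ij}$. One never produces a profitable edge, while the other does so at least half of the time.

**Lemma 3.** *Let $k\ge1$ be an integer, $a>0$, and $\alpha=a/(4k^2)$. There are finitely supported distributions $\mu_0$ on $[-a,0]$ and $\mu_1$ on $[-a,0]\cup\{\alpha\}$ that have the same first $k$ moments and satisfy $\mu_1(\{\alpha\})\ge1/2$.*

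We take
$$k=\lceil\log d\rceil+20,\qquad \tau=\frac{16T}{\beta K},\qquad a=\min\Big\{b,\sqrt{\frac{\beta}{16\tau}}\Big\}.$$
Define the *exposure* of hub $i$ in assortment $x$ as $e_i(x)=x_i/(1+\beta\sum_{j\in A}x_j)$. Then $e_i(x)\ge x_i/D(x)$ and $\sum_{i\in A}e_i(x)\le1/\beta$.

Fix a policy. If all $\eta_{ij}$ are drawn independently from $\mu_0$, some hub $I$ has expected total exposure at most $T/(\beta K)$. Under this prior, the event
$$\mathcal E=\Big\{\sum_{t=1}^Te_I(x^t)\le\tau\Big\}$$
has probability at least $15/16$. On this event, the policy hardly responds to a change in the prior of one edge of $I$. In the next lemma, a *history* $H$ consists of the offered assortments, the customers' choices, and the recommendation.

**Lemma 4.** *Fix $j\in N_I$ and the values of all unknowns except $z=\eta_{Ij}$. Suppose that, for every history $H$, the function $Y(H,z)$ is analytic in $z$ and bounded in modulus by $Y_{\max}$ on the complex disc $|z|\le2a$. Then*
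$$\Big|\mathbb E_{z\sim\mu_1}\big[\mathbb 1_{\mathcal E}\,Y(H,z)\big]-\mathbb E_{z\sim\mu_0}\big[\mathbb 1_{\mathcal E}\,Y(H,z)\big]\Big|\le4Y_{\max}2^{-k},$$
*where $H$ is generated by the instance with parameter $z$.*

The error is small enough to be summed over all $d$ edges of the hub.

**Theorem 5.** *For the profits above and every policy, some $\theta\in\Theta_1$ gives loss at least $\min\{1,\sqrt{Z/T}\}/(C\log^{5/2}(2\Delta))$.*

## 4. Policies with Near-Optimal Regret

### 4.1. A Policy for Every Horizon

Assume $\theta\in\Theta_1$. In *epoch* $s$, the retailer repeats an assortment $x^s$ until a customer leaves without buying. Product $i$ is bought at least once in the epoch with probability $q_i^s(\theta_i)=w_i(x^s)/(1+w_i(x^s))$, which depends only on block $i$.

For each product, place a uniform prior on the grid $\mathcal G_i=\{0,\frac1{nT},\frac2{nT},\dots,1\}^{d_i+1}$. Update it using only the indicators of whether $i$ was bought in each epoch. Let $\hat q_i^s$ be the posterior mean of $q_i^s$ before epoch $s$ is observed. At the start of epoch $t$, the confidence set consists of all $\theta'\in\Theta_1$ such that
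$$\sum_{s<t}\Big(\sqrt{\hat q_i^s}-\sqrt{q_i^s(\theta_i')}\Big)^2\le\rho_i:=1+\ln|\mathcal G_i|+4\ln(nT)\qquad\forall i\in V.\tag{2}$$
The retailer maximizes expected profit jointly over assortments and over this set, and offers the maximizing assortment. If the set is empty, he offers nothing.

**Theorem 6.** *For every $\theta\in\Theta_1$ and every $T$, this policy has regret at most $CL\sqrt{ZT}$.*

The proof is in Appendix B. We do not claim that the joint maximization can be done efficiently.

### 4.2. An Efficient Policy for Arbitrary Weights and Long Horizons

When weights are large, good assortments may rarely produce a no-purchase, and epochs waste information. Our second policy uses all observed choices. Proofs for this subsection are in Appendix C.

The policy begins with a *pilot*. It offers each single product and each adjacent pair to $\lceil\sqrt{ZT}/(n+m)\rceil$ customers. It estimates each preference weight by the ratio of purchases to no-purchases, or by zero if this ratio is undefined. Taking differences, and replacing negative entries by zero, gives an estimate $\bar\theta\ge0$ with $\bar\theta_0=1$. Let $\bar D(x)=\langle\bar\theta,\Phi(x)\rangle\ge1$.

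The policy then runs in *phases*. It keeps an accuracy $\epsilon$, an estimate $\delta$ of the optimal profit, and an estimate $c(x)\ge\epsilon$ of the cost of experimenting with $x$. We aim to maintain
$$|\delta-\delta^*|\le\epsilon,\qquad \tfrac12\big(\epsilon+\gamma(x)\big)\le c(x)\le2\big(\epsilon+\gamma(x)\big)\quad\forall x.\tag{3}$$
The initial values $\epsilon=2$, $\delta=0$, and $c\equiv2$ satisfy (3). Within a phase, define
$$f(x)=\frac{\sum_{i=0}^n(r_i-\delta)\phi_i(x)}{\bar D(x)},\qquad \|z\|_*=\max_x\frac{|\langle z,f(x)\rangle|}{c(x)}.$$
The seminorm $\|\cdot\|_*$ measures the effect of a parameter error on each assortment, relative to the accuracy that this assortment needs. Let $M=\lceil C_0ZL^5\rceil$ for a large absolute constant $C_0$. A phase has three parts.

1. *Design.* Start with the $p\times p$ matrix $W_1=nM\cdot \mathrm{Id}$. For $s=1,\dots,M$, draw $g_s\sim N(0,W_s^{-1})$ and find an assortment $x^s$ that attains $\|g_s\|_*$. Offer it to $h_s=\lceil c(x^s)^{-2}+(n+1)L\rceil$ customers, and let $q_{si}$ be the fraction who choose option $i$. Set
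$$\sigma_{si}^2=q_{si}+\frac1{n+1},\qquad\psi_{si}=\frac{\sqrt{h_s}}{\sigma_{si}}\cdot\frac{\phi_i(x^s)-q_{si}\Phi(x^s)}{\bar D(x^s)},\qquad W_{s+1}=W_s+\sum_{i=0}^n\psi_{si}\psi_{si}^\top.$$

2. *Estimation.* Offer each $x^s$ again, to an independent Poisson number of customers with mean $h_s$. Let $X_{si}$ be the number who choose option $i$. Set
$$y_{si}=\frac{X_{si}-h_sq_{si}}{\sigma_{si}\sqrt{h_s}},\qquad\hat\theta=W_{M+1}^{-1}\Big(nM\bar\theta+\sum_{s,i}y_{si}\psi_{si}\Big).$$

3. *Update.* Let $\hat\Pi(x)=\delta+\langle\hat\theta,f(x)\rangle$. The next phase uses $\epsilon'=\epsilon/2$, $\delta'=\max_x\hat\Pi(x)$, and $c'(x)=\epsilon'+\delta'-\hat\Pi(x)$.

Once $\epsilon<\sqrt{M/T}$, the retailer offers a minimizer of $c$ to all remaining customers. He stops whenever the horizon ends.

We analyze the policy for $\theta\in\Theta_B$ and
$$T\ge C_1B^8n^2m^6Z\,L^{12},\tag{4}$$
where the absolute constant $C_1$ is large compared with $C_0$. We have not tried to optimize this polynomial. Call the pilot *accurate* if $\|\bar\theta-\theta\|_1\le(nM)^{-1/2}$. For $g\sim N(0,W^{-1})$, write $\omega(W)=\mathbb E\|g\|_*$.

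The next two lemmas assume (4), an accurate pilot, and (3) at the start of the phase. Their constants do not depend on $C_0$ or $C_1$.

**Lemma 7.** *With probability at least $1-T^{-3}$, the design satisfies $\omega(W_{M+1})\le CL^{3/2}\sqrt{Z/M}$.*

**Lemma 8.** *With probability at least $1-T^{-3}$, the estimate satisfies $\|\hat\theta-\theta\|_*\le CL\,\omega(W_{M+1})$.*

Every maximization in the policy is over a ratio of two quadratic functions whose cross terms lie on the edges of $G$. The parametric method of [15] solves such problems.

**Theorem 9.** *Let $\theta\in\Theta_B$ and suppose that (4) holds. The policy above, which does not use $B$, has regret at most $CL^{5/2}\sqrt{ZT}$ and changes its assortment $O(ZL^6)$ times. If $G$ has bounded treewidth, it needs a number of arithmetic operations and random draws that is polynomial in $n$ and $\log T$, apart from recording the purchases.*

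Since $\Theta_1\subseteq\Theta_B$, Theorem 5 shows that this regret is optimal over $\Theta_B$ up to logarithmic factors.

## 5. Extensions

We consider two variants of the model proposed in [15]. Proofs are in Appendix D.

### 5.1. Negative Synergy

A product may also lower a neighbour's weight, as long as every weight remains non-negative.

**Corollary 10.** *Theorems 1, 6, and 9 remain true, with minor changes to the policies, if synergy weights may be negative and $\Theta_B$ is defined by $0\le w_i(x)\le B$ for all $i$ and $x$.*

### 5.2. Multiplicative Synergy

In the multiplicative model, $w_i(x)=u_ix_i\prod_{j:\,ij\in E}(v_i^j)^{x_j}$, where the factors $v_i^j>0$ may lie on either side of $1$. It has as many parameters as the additive model, but can be exponentially harder to learn.

**Proposition 11.** *Consider the multiplicative model on a star with $n$ products, with all preference weights at most $1$. There are profits for which every policy has worst-case regret at least $T/5$ whenever $T\le2^{n-3}$.*

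## 6. Conclusion

Low treewidth makes an optimal assortment easy to compute. For a known graph and bounded weights, the cost of learning that assortment is governed by the sum of the squared degrees.

Three questions remain. First, our efficient policy needs a long horizon, and we do not know whether an efficient policy matches Theorem 1 for every $T$. Second, the dependence on $B$ in (4) may be unnecessary. Third, a retailer who does not know the graph can use the complete graph, but he may do better if he knows that the true graph is sparse.

## A. Proof of the Lower Bound

*Proof of Lemma 2.* Call a neighbour $j$ of $i$ *light* if $d_j\le4d_i$, and *heavy* otherwise. Call $i$ *good* if at least half of its neighbours are light. If $i$ is not good, then
$$d_i^2\le2\sum_{j\text{ heavy for }i}d_i\le\frac25\sum_{j\text{ heavy for }i}(d_i+d_j).$$
Each edge is heavy for at most one endpoint, and $\sum_{ij\in E}(d_i+d_j)=Z$. The good vertices therefore contribute at least $3Z/5$ to $Z$. Hence there is a power of two $g$ such that the set $U$ of good vertices with degree in $[g,2g)$ satisfies $4g^2|U|\ge3Z/(5\log(2\Delta))$.

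Colour each vertex red or blue, independently and uniformly. Let $A$ contain the red vertices of $U$ for which at least half of the light neighbours are blue. Each vertex of $U$ is in $A$ with probability at least $1/4$, so some colouring has $|A|\ge|U|/4$.

Every vertex of $A$ has at least $\lceil g/4\rceil$ light neighbours outside $A$, each of degree less than $8g$. Take $d=\max\{1,\lfloor g/8\rfloor\}$. Then $g\le16d$, and $2d\le g/4$ if $d\ge2$. All claims follow. □

*Proof of Lemma 3.* By scaling, assume $a=1$. Consider the nodes $t_j=(\cos(j\pi/k)-1)/2$ for $j=0,\dots,k$. Lagrange interpolation gives coefficients $\lambda_j$ such that $Q(\alpha)=\sum_j\lambda_jQ(t_j)$ for every polynomial $Q$ of degree at most $k$. Since $\alpha>t_0>\dots>t_k$, the sign of $\lambda_j$ is $(-1)^j$.

Taking $Q=1$ gives $\sum_j\lambda_j=1$. Now take $Q(t)=\mathcal T_k(1+2t)$, where $\mathcal T_k$ is the Chebyshev polynomial. Then $Q(t_j)=(-1)^j$, so
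$$\sum_j|\lambda_j|=\cosh\big(k\operatorname{arccosh}(1+2\alpha)\big)\le\cosh(2k\sqrt\alpha)=\cosh 1<2.$$
The sum $\Lambda$ of the positive coefficients is thus at most $3/2$. Let $\mu_0$ put mass $\lambda_j/\Lambda$ at $t_j$ for even $j$. Let $\mu_1$ put mass $|\lambda_j|/\Lambda$ at $t_j$ for odd $j$, and mass $1/\Lambda$ at $\alpha$. The interpolation identity says that their moments of orders $0,\dots,k$ agree. □

*Proof of Lemma 4.* The probability $\mathbb P_z(H)$ of a history is a product of choice probabilities and a factor that does not depend on $z$. It is a rational function of $z$. We first bound it for complex $z$ with $|z|\le2a\le1/2$.

Fix an assortment $x$, and let $w_i$, $D$, and $P_i$ denote the values at $z=0$. If $x_Ix_j=0$, the choice probabilities do not depend on $z$. Otherwise they are
$$P_i^z=\frac{w_i-z\mathbb 1[i=I]}{D-z}=P_i+\frac{z\,(P_i-\mathbb 1[i=I])}{D-z}.$$
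These numbers sum to one, and they vanish whenever $P_i=0$. Since $w_I\ge\beta$ and $|D-z|\ge D/2$,
$$\sum_{i:\,P_i>0}\frac{|P_i^z|^2}{P_i}=1+\frac{|z|^2}{|D-z|^2}\Big(\frac1{P_I}-1\Big)\le1+\frac{16a^2}{\beta D}\le\exp\Big(\frac{e_I(x)}{\tau}\Big).$$
Let $R(H)=\mathbb P_z(H)/\mathbb P_0(H)$. Conditioning period by period gives
$$\mathbb E_0\Big[|R|^2\exp\Big(-\frac1\tau\sum_te_I(x^t)\Big)\Big]\le1 .$$
Hence $\mathbb E_0[\mathbb 1_{\mathcal E}|R|^2]\le e$, and Cauchy–Schwarz gives $\sum_{H\in\mathcal E}|\mathbb P_z(H)|\le2$.

The function $F(z)=\sum_{H\in\mathcal E}\mathbb P_z(H)Y(H,z)$ is therefore analytic and bounded by $2Y_{\max}$ on the disc. By Cauchy's estimate, its Taylor coefficient of order $\ell$ has modulus at most $2Y_{\max}(2a)^{-\ell}$. The terms of order at most $k$ have the same integral under $\mu_0$ and $\mu_1$. On $[-a,a]$, the remaining terms sum to at most $2Y_{\max}2^{-k}$ in modulus, which proves the lemma. □

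*Proof of Theorem 5.* Draw the unknowns independently, from $\mu_1$ for hub $I$ and from $\mu_0$ for all other hubs. Expectations below are under this prior.

Let $\Gamma=\sum_{j\in N_I}\max\{\eta_{Ij},0\}$, so that $\mathbb E\Gamma\ge d\alpha/2$. If $\Gamma=0$, offering only $o$ earns $1/3$. If $\Gamma>0$, offer $o$, $I$, the set $S_I$, and every $j\in N_I$ with $\eta_{Ij}>0$. The right side of (1) is then $\Gamma$, and $D\le3/2+4\beta\le2$. Therefore
$$\mathbb E[\delta^*-1/3]\ge\mathbb E\Gamma/6\ge d\alpha/12.$$

For the recommended assortment, (1) gives
$$3\big(\Pi(\hat x)-1/3\big)\le\sum_{j\in N_I}Y_j\le d\alpha,\qquad\text{where }Y_j=\frac{\eta_{Ij}\hat x_I\hat x_j}{D(\hat x)}.$$
Change the priors of the $d$ edges of $I$ from $\mu_0$ to $\mu_1$ one at a time, each time conditioning on the other unknowns and applying Lemma 4 with $Y=1$. This shows
$$\mathbb P(\mathcal E^c)\le1/16+4d\,2^{-k}\le3/32.$$

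As a function of $z=\eta_{Ij}$, the quantity $Y_j$ is analytic and bounded by $4a$ on the disc. It is non-positive on the support of $\mu_0$. Lemma 4 thus gives $\mathbb E[\mathbb 1_{\mathcal E}Y_j]\le16a\,2^{-k}\le\alpha/32$, because $2^k\ge2048k^2$ for $k\ge20$. Consequently
$$3\,\mathbb E[\Pi(\hat x)-1/3]\le\frac{d\alpha}{32}+\frac{3d\alpha}{32}=\frac{d\alpha}8.$$

The average loss is at least $d\alpha/12-d\alpha/24=da/(96k^2)$. Finally, $da\ge(\beta/16)\min\{1,\sqrt{Kd^2/T}\}$ and $k\le C\log(2\Delta)$, so Lemma 2 completes the proof. □

## B. The Policy for Every Horizon

We first bound the total prediction error for one product. We use the convention $0/0=0$ and write $\|z\|_W^2=z^\top Wz$.

**Lemma B.1.** *Let $\kappa\ge1$. Consider at most $T$ triples $(\phi_t,w_t,z_t)\in\{0,1\}^k\times\mathbb R_+\times\mathbb R^k$ with $\|z_t\|_2^2\le\kappa$ and $|\langle z_t,\phi_s\rangle|\le1$ for all $s,t$. Suppose that*
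$$\sum_{s<t}\frac{\langle z_t,\phi_s\rangle^2}{w_s+|\langle z_t,\phi_s\rangle|}\le\kappa\qquad\forall t.$$
*Then $\sum_t|\langle z_t,\phi_t\rangle|\le\Lambda+\sqrt{\Lambda(1+\sum_tw_t)}$, where $\Lambda=4\kappa k\ln(1+T^2)$.*

*Proof.* Starting from $W_1=\mathrm{Id}$, define
$$b_t=\min\big\{1,\sqrt{2\kappa}\,\|\phi_t\|_{W_t^{-1}}\big\},\qquad\nu_t=w_t+b_t+1/T,\qquad W_{t+1}=W_t+\phi_t\phi_t^\top/\nu_t.$$
We claim that $|\langle z_t,\phi_s\rangle|\le b_s$ for $s\le t$. If this holds for all indices below $s$, the hypothesis gives $\|z_t\|_{W_s}^2\le2\kappa$, and Cauchy–Schwarz gives the claim for $s$.

Next,
$$\frac{b_t^2}{\nu_t}\le2\kappa\min\Big\{1,\frac{\|\phi_t\|^2_{W_t^{-1}}}{\nu_t}\Big\}\le4\kappa\ln\frac{\det W_{t+1}}{\det W_t}.$$
All diagonal entries of $W_t$ are at most $1+T^2$, so Hadamard's inequality gives $\sum_tb_t^2/\nu_t\le\Lambda$. By Cauchy–Schwarz, $(\sum_tb_t)^2\le\Lambda(1+\sum_tw_t+\sum_tb_t)$. Solving this quadratic inequality proves the lemma. □

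*Proof of Theorem 6.* We let the last epoch run to completion, which can only increase regret.

*The confidence set contains $\theta$.* Fix $i$ and round $\theta_i$ up to the grid. Each weight rises by at most $1/T$, so the likelihood of each indicator falls by a factor of at most $1+1/T$. There are at most $T$ epochs. Hence the ratio $R_t$ of the prior-averaged likelihood to the true likelihood of the first $t$ indicators is at least $1/(e|\mathcal G_i|)$.

Let $\zeta_s=(\sqrt{\hat q_i^s}-\sqrt{q_i^s(\theta_i)})^2$. The conditional mean of $\sqrt{R_s/R_{s-1}}$ is at most $1-\zeta_s/2$. Thus $\sqrt{R_t}\exp(\sum_{s\le t}\zeta_s/2)$ is a non-negative supermartingale. By Ville's inequality, it stays below $(nT)^2$ with probability at least $1-(nT)^{-2}$.

It follows that $\theta$ satisfies (2) in all epochs, except with probability $1/(nT^2)$.

*Regret in terms of prediction errors.* An epoch with assortment $x$ has mean length $D(x)\le n+1$. Therefore the regret is at most $\mathbb E\sum_tD(x^t)\gamma(x^t)$, and $\mathbb E\sum_tD(x^t)\le T+n+1$, where both sums run over epochs. The exceptional event contributes $O(1)$ to the first expectation.

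Outside this event, let $\theta'$ be the maximizing parameter in epoch $t$, with weights $w_i'$ and expected profit $\delta'\in[\delta^*,1]$. Since $\sum_{i\in V}(r_i-\delta')w_i'(x^t)=\delta'$,
$$D(x^t)\gamma(x^t)\le\sum_{i\in V}(r_i-\delta')\big(w_i'(x^t)-w_i(x^t)\big)\le2\sum_{i\in V}|w_i'(x^t)-w_i(x^t)|.$$

*Summing the errors.* For $w,w'\in[0,1]$, with $q=w/(1+w)$ and $q'=w'/(1+w')$,
$$(\sqrt{q'}-\sqrt q)^2\ge\frac{(q'-q)^2}{2(q+q')}\ge\frac{(w'-w)^2}{64(w+|w'-w|)}.$$
Both $\theta$ and $\theta'$ satisfy (2). By the triangle inequality, Lemma B.1 applies to block $i$ with $z_t=\theta_i'-\theta_i$ and $\kappa=256\rho_i$. The resulting constant $\Lambda_i$ is at most $Cd_i^2L^2$.

Summing over products and using Cauchy–Schwarz and Jensen's inequality, the regret is at most
$$C\Big(ZL^2+L\sqrt{Z(T+n)}\Big).$$
Since $n\le Z$, this is at most $CL\sqrt{ZT}$ when $T\ge ZL^2$. For smaller $T$, the regret is at most $2T\le2L\sqrt{ZT}$. □

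## C. The Efficient Policy

We analyze the policy as if every phase were completed, which can only increase regret. By (4), we may assume that $M,p\le T$ and that $T$ exceeds any given absolute constant. We say that an event holds *with high probability* if it fails with probability at most $T^{-10}$. Each phase uses $O(T^2)$ such events.

Let $k_i$ be the dimension of block $i$, so $k_0=1$ and $k_i=d_i+1$ for $i\in V$. Then $p\le\sum_ik_i^2\le5Z$ and $p^2\le10nZ$. In every phase $c(x)^{-2}\le\epsilon^{-2}\le T$, so
$$nM\cdot \mathrm{Id}\preceq W_s\preceq T^C\cdot \mathrm{Id}.\tag{C.1}$$

We use the following standard facts [12, Chapters 3, 4, and 6]. Let $g$ be a centered Gaussian vector, let $\omega=\mathbb E\|g\|_*$, and let $k\ge1$.

* **(F1)** The moments of $\|g\|_*$ are non-decreasing in the covariance of $g$.
* **(F2)** Each variable $\langle g,f(x)\rangle/c(x)$ has variance at most $\pi\omega^2/2$. By the Gaussian Poincaré and concentration inequalities, $\mathbb E\|g\|_*^2\le3\omega^2$ and $(\mathbb E\|g\|_*^k)^{1/k}\le C\sqrt k\,\omega$. By the Paley–Zygmund inequality, $\mathbb P(\|g\|_*\ge\omega/2)\ge1/12$.
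* **(F3)** For fixed vectors $z_j$, independent centered variables $\xi_j$, and independent standard normal variables $\zeta_j$, symmetrization and contraction give
$$\mathbb E\Big\|\sum_j\xi_jz_j\Big\|_*^k\le(2\pi)^{k/2}\;\mathbb E\max_j|\xi_j|^k\;\cdot\mathbb E\Big\|\sum_j\zeta_jz_j\Big\|_*^k.$$

*Proof of Lemma 7.* For $\ell=0,\dots,\lfloor\log n\rfloor+1$, let $U_\ell\subseteq\mathbb R^p$ be spanned by the coordinates of the blocks with $k_i\ge2^\ell$. These spaces decrease from $\mathbb R^p$ to $\{0\}$, and
$$\sum_\ell2^\ell\dim U_\ell\le2\sum_ik_i^2\le10Z.\tag{C.2}$$
At step $s$, let $\Sigma=W_s^{-1}$, and let $\pi_\ell$ be the orthogonal projection onto $U_\ell$ for the inner product $z^\top\Sigma z'$. Define
$$t_{s\ell}=\sum_{i=0}^n\|\pi_\ell\psi_{si}\|_\Sigma^2.$$

*Step 1: Bounding one draw.* We drop the index $s$. The maps $Q_\ell=\pi_\ell-\pi_{\ell+1}$ are orthogonal projections that sum to the identity. They are fixed before $g$ is drawn.

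If $k_i\ge2^{\ell+1}$, then $Q_\ell\phi_i(x)=0$. Otherwise $\phi_i(x)$ takes at most $2^{2^{\ell+1}}$ values. Hence, as $i$, $j$, and $x$ vary, the vectors $Q_\ell\phi_i(x)$ and $Q_\ell\phi_j(x)$ span at most $\exp(C2^\ell L)$ different spaces of dimension at most two.

On each such space, the supremum of $\langle g,z\rangle^2/\|z\|_\Sigma^2$ is chi-square with at most two degrees of freedom. By a union bound, with high probability,
$$|\langle g,z\rangle|\le\sum_\ell|\langle g,Q_\ell z\rangle|\le C\sum_\ell\sqrt{2^\ell L}\;\|\pi_\ell z\|_\Sigma\tag{C.3}$$
for all $i,j,x$ and all $z\in\operatorname{span}\{\phi_i(x),\phi_j(x)\}$.

Now let $x$ be the selected assortment, and put
$$a_i=\frac{\phi_i(x)-q_i\Phi(x)}{\bar D(x)}=\frac{\sigma_i\psi_i}{\sqrt h},\qquad b_{ij}=\frac{q_j\phi_i(x)-q_i\phi_j(x)}{\bar D(x)}.$$
Since the $q_i$ sum to one, $a_i=\sum_jb_{ij}$. We also have $b_{ij}=q_ja_i-q_ia_j$. Using $\sum_i\sigma_i^2=2$ and $h\ge c(x)^{-2}$,
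$$\sum_{i,j}\|\pi_\ell b_{ij}\|_\Sigma\le2\sum_i\|\pi_\ell a_i\|_\Sigma\le2c(x)\sqrt{2t_{s\ell}}.$$

With $\hat r=\sum_ir_iq_i$, we can write
$$f(x)=\sum_{i,j}r_ib_{ij}+(\hat r-\delta)\frac{\Phi(x)}{\bar D(x)}.$$
Inequality (C.3) applies to each $b_{ij}$. For the last term, Hoeffding's inequality and (3) give, with high probability,
$$|\hat r-\delta|\le C\sqrt{L/h}+\gamma(x)+\epsilon\le C\sqrt L\,c(x).$$
Each coordinate of $g$ has variance at most $1/(nM)$. Thus, with high probability, $|\langle g,\Phi(x)\rangle|\le\|g\|_1\le Cp\sqrt{L/(nM)}\le C\sqrt{LZ/M}$.

There are $O(L)$ values of $\ell$, so Cauchy–Schwarz yields
$$\|g_s\|_*\le CL\Big(\sum_\ell2^\ell t_{s\ell}\Big)^{1/2}+CL\sqrt{Z/M}.\tag{C.4}$$

*Step 2: A potential for each level.* Let $J=W_{s+1}-W_s$, and call step $s$ *regular* if $J\preceq W_s$. Every other step at least doubles $\det W_s$. By (C.1), there are at most $CpL$ such steps, which is at most $M/48$ for large $C_0$.

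Let the columns of $E_\ell$ be the coordinate vectors that span $U_\ell$, and define
$$\Psi_{s\ell}=\ln\det\big(E_\ell^\top W_s^{-1}E_\ell\big).$$
This potential is non-increasing in $s$. By (C.1), its total decrease is at most $CL\dim U_\ell$.

In a regular step, $W_{s+1}^{-1}\preceq\Sigma-\frac12\Sigma J\Sigma$, because $(1+y)^{-1}\le1-y/2$ on $[0,1]$. Concavity of $\ln\det$ then gives
$$\Psi_{s\ell}-\Psi_{s+1,\ell}\ge\tfrac12\operatorname{tr}\big[(E_\ell^\top\Sigma E_\ell)^{-1}E_\ell^\top\Sigma J\Sigma E_\ell\big]=\tfrac12t_{s\ell},$$
where the equality uses $\pi_\ell=E_\ell(E_\ell^\top\Sigma E_\ell)^{-1}E_\ell^\top\Sigma$. Together with (C.2),
$$\sum_{s\text{ regular}}\sum_\ell2^\ell t_{s\ell}\le CZL.\tag{C.5}$$

*Step 3: Finding a good step.* By (F2) and Azuma's inequality, with high probability at least $M/24$ steps satisfy $\|g_s\|_*\ge\omega(W_s)/2$. At least $M/48$ of these are regular. By (C.5), one of them has $\sum_\ell2^\ell t_{s\ell}\le CZL/M$. For that step, (F1) and (C.4) give
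$$\omega(W_{M+1})\le\omega(W_s)\le2\|g_s\|_*\le CL^{3/2}\sqrt{Z/M}.\qquad\square$$

*Proof of Lemma 8.* Write $W=W_{M+1}$, $\omega=\omega(W)$, and $P_{si}=P_i(x^s)$. By Bernstein's inequality, with high probability,
$$|q_{si}-P_{si}|\le C\big(\sqrt{P_{si}L/h_s}+L/h_s\big).$$
Since $L/h_s\le1/(n+1)\le\sigma_{si}^2$, this implies
$$P_{si}\le C\sigma_{si}^2,\qquad|q_{si}-P_{si}|\le C\sigma_{si}\sqrt{L/h_s}.\tag{C.6}$$
Condition on a design for which (C.6) holds for all $s$ and $i$. The counts $X_{si}$ are then independent Poisson variables with means $h_sP_{si}$.

We have $\langle\theta,\phi_i(x^s)-q_{si}\Phi(x^s)\rangle=D(x^s)(P_{si}-q_{si})$. Therefore $y_{si}=\langle\theta,\psi_{si}\rangle+\chi_{si}+\xi_{si}$, where
$$\chi_{si}=\Big(1-\frac{D(x^s)}{\bar D(x^s)}\Big)\frac{\sqrt{h_s}\,(P_{si}-q_{si})}{\sigma_{si}},\qquad\xi_{si}=\frac{X_{si}-h_sP_{si}}{\sigma_{si}\sqrt{h_s}}.$$
This splits the error into a bias and a noise term:
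$$\hat\theta-\theta=W^{-1}\Big(nM(\bar\theta-\theta)+\sum_{s,i}\chi_{si}\psi_{si}\Big)+\sum_{s,i}\xi_{si}W^{-1}\psi_{si}.$$

*The bias.* An accurate pilot gives $|1-D/\bar D|\le(nM)^{-1/2}$. With (C.6), we obtain
$$nM\|\bar\theta-\theta\|_2^2+\sum_{s,i}\chi_{si}^2\le CL.$$
For $z=f(x)/c(x)$, fact (F2) gives
$$nM\|W^{-1}z\|_2^2+\sum_{s,i}(z^\top W^{-1}\psi_{si})^2=z^\top W^{-1}z\le\pi\omega^2/2.$$
By Cauchy–Schwarz, the bias has seminorm at most $C\sqrt L\,\omega$.

*The noise.* Take $k=\lceil20L\rceil$. A Poisson variable $X$ with mean $\mu$ satisfies $(\mathbb E|X-\mu|^k)^{1/k}\le C(\sqrt{k\mu}+k)$. By (C.6) and $\sigma_{si}^2h_s\ge L$, we get $(\mathbb E|\xi_{si}|^k)^{1/k}\le C\sqrt L$. There are at most $T^2$ pairs $(s,i)$, so the same bound holds for $\max_{s,i}|\xi_{si}|$ with a larger constant.

Replacing the $\xi_{si}$ by independent standard normal variables gives a Gaussian vector with covariance at most $W^{-1}$. By (F1)–(F3), the seminorm of the noise has $k$-th moment at most $(CL\omega)^k$. Markov's inequality completes the proof. □

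*Proof of Theorem 9.*

*The pilot.* Each pilot assortment has $P_0\ge1/(3B)$ and is offered to $h\ge\sqrt{ZT}/(3m)$ customers. By Hoeffding's inequality, with high probability each observed frequency has error at most $C\sqrt{L/h}$. Each estimated weight then has error at most $CB^2\sqrt{L/h}$. Thus
$$\|\bar\theta-\theta\|_1\le CmB^2\sqrt{L/h}\le(nM)^{-1/2},$$
by (4) with $C_1$ large. The pilot incurs regret $O(\sqrt{ZT})$.

*The invariant.* Suppose that (3) holds at the start of a phase. For large $C_0$, Lemmas 7 and 8 give $\|\hat\theta-\theta\|_*\le1/32$, and we also have $(nM)^{-1/2}\le1/16$. Since $\langle\theta,f(x)\rangle=(\Pi(x)-\delta)D(x)/\bar D(x)$,
$$|\hat\Pi(x)-\Pi(x)|\le\frac{c(x)}{32}+\frac{|\Pi(x)-\delta|}{16}\le\frac{\epsilon+\gamma(x)}8\qquad\forall x.$$
It follows that $|\delta'-\delta^*|\le\epsilon/8$ and
$$|c'(x)-\epsilon'-\gamma(x)|\le\frac\epsilon4+\frac{\gamma(x)}8\le\frac{\epsilon'+\gamma(x)}2.$$
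So (3) holds in the next phase. There are $O(L)$ phases, so all exceptional events together contribute $O(1)$ to the regret.

*The regret.* With high probability, assortment $x^s$ is offered to at most $Ch_s$ customers in the design and estimation parts together. By (3) and $c\ge\epsilon$, we have $h_s\gamma(x^s)\le2/\epsilon+CnL$. A phase therefore costs at most $CM(1/\epsilon+nL)$.

The accuracy halves in each phase and is at least $\sqrt{M/T}$ while phases run. Their total cost is thus at most $C(\sqrt{MT}+nML^2)$. The final assortment has $c(x)=\epsilon$, so (3) gives $\gamma(x)\le\epsilon<\sqrt{M/T}$. By (4), the total regret is at most $CL^{5/2}\sqrt{ZT}$.

*The running time.* The policy changes its assortment $O(m+ML)=O(ZL^6)$ times. The functions $\bar D(x)$, $\bar D(x)c(x)$, and $\bar D(x)\langle z,f(x)\rangle$ are linear in the monomials $1$, $x_i$, and $x_ix_j$ for $ij\in E$. Finding $x^s$ requires maximizing two ratios of such functions, one for each sign, and the update requires one more. All denominators are positive.

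Newton's method maximizes a ratio of linear functions over a set of binary vectors of length $O(m)$, with positive denominator, using $O(m^2\log^2(2m))$ linear maximizations [16]. Here each linear maximization is a quadratic binary program on $G$. The dynamic program of [15, Appendix A] places no restriction on the signs of the coefficients, and solves it in polynomial time when the treewidth is bounded. The remaining work is linear algebra in dimension $p$. □

## D. Proofs for the Extensions

*Proof of Corollary 10.* The lower bound is unchanged, since the class of instances only grows.

In Section 4.1, use the grid of the same spacing on $[-1,1]^{d_i+1}$, restricted to points whose preference weights are non-negative in every assortment. Rounding up still raises each weight by at most $1/T$, and $\ln|\mathcal G_i|=O(d_iL)$. A block in $\Theta_1$ has $0\le u_i\le1$ and $\sum_j|v_i^j|\le1$. Hence $\|\theta_i'-\theta_i\|_2^2\le8\le256\rho_i$, and Lemma B.1 still applies.

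In Section 4.2, do not truncate the pilot estimates. Instead, raise each estimated base weight by the least amount that makes the product's estimated weight non-negative in every assortment. This at most doubles $\|\bar\theta-\theta\|_1$ and ensures $\bar D\ge1$. The proofs use the signs of the synergy weights nowhere else. □

*Proof of Proposition 11.* Give the centre of the star profit $1$. Give the leaves profit $0$ and base weight $0$. Let $\epsilon=1/(8T)$, and draw a set $S$ of leaves uniformly at random. The centre has base weight $\epsilon^{|S|}$. It receives the factor $1/\epsilon$ from each leaf in $S$ and the factor $\epsilon$ from every other leaf.

When the centre is offered with a set $S'$ of leaves, its weight is $\epsilon^{|S\triangle S'|}\le1$. Thus $\delta^*=1/2$, and any assortment with $S'\ne S$ makes a sale with probability at most $\epsilon$.

Fix the policy's randomization, and consider the $T$ assortments it offers if nobody buys. With probability at least $1-T/2^{n-1}\ge3/4$, none of them has leaf set $S$. In that case nobody buys with probability at least $1-T\epsilon=7/8$, and then every period has a gap of at least $1/2-\epsilon\ge3/8$. The average regret is at least $\frac34\cdot\frac78\cdot\frac38\,T\ge T/5$. □
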